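\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\mmid}{\,\Vert\,}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\mathsf{sc}}}
\newcommand{\hp}{h_{\mathsf{pred}}}
\newcommand{\hc}{h_{\mathsf{corr}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\DPOM}{\textsf{DPOM}}
\newcommand{\DPUM}{\textsf{DPUM}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\law}{law}

\title{A short proof that the probability flow ODE is fast}
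\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chen, Chewi, Lee, Li, Lu and Salim that the probability flow ODE, interleaved with an overdamped or an underdamped Langevin corrector, samples from a smooth distribution in $\wt O(d)$ or $\wt O(\sqrt d)$ steps respectively.
One integration by parts controls the variation of the score along the flow. One change of measure, common to both correctors, compares the algorithm with the exact dynamics.
No regularization theorem or transport inequality is used.
The argument yields a bound in KL divergence and, for the same algorithms and assumptions, a better dependence on the Lipschitz constant.
\end{abstract}

\section{Introduction}

A score-based generative model turns noise into data by running a diffusion backwards, with a learned estimate in place of the true score. The reversal can be carried out by an SDE or by a deterministic equation, the probability flow ODE~\cite{song}. The ODE has smoother trajectories and should tolerate longer steps. However, it has no noise with which to absorb errors, and a direct stability estimate is exponential in the running time.

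Chen, Chewi, Lee, Li, Lu and Salim~\cite{ode} obtained polynomial guarantees by alternating short runs of the ODE (\emph{predictor} steps) with short runs of a Langevin diffusion (\emph{corrector} steps). With an underdamped corrector, their step count grows like the square root of the dimension.

Their proof passes through sixteen auxiliary statements. The variation of the score is bounded by applying Talagrand's inequality to posterior distributions of the heat flow, followed by a change of variables. That bound is singular near the data distribution, so the predictor is analyzed in two regimes. Each corrector then needs its own regularization theorem, taken from~\cite{bgl} and~\cite{gw} respectively, its own stability estimate, and its own Girsanov estimate. The early stopping error is quoted from~\cite{llt}. The purpose of this paper is to show that most of this can be dispensed with.

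\subsection{Our contributions}

\begin{itemize}
\item We control the score along the flow by an exact identity (Lemma~\ref{lem:score}). The resulting bound has no singularity, so one Gr\"onwall estimate covers every predictor schedule (Lemma~\ref{lem:pred}).
\item We treat both correctors at once, by adding a parabola to the exact Langevin path (Lemma~\ref{lem:corr}). A single application of Girsanov's theorem accounts for the predictor error, the corrector's discretization and the score error.
\item We deduce the main theorems of~\cite{ode} in full. Because the errors are summed in KL divergence, the discretization and score terms improve by a factor $\sqrt{LT}$, where $L$ is the Lipschitz constant and $T$ the time horizon.
\end{itemize}

\begin{thm}[Informal]
Let the data have a finite second moment, let the true and estimated scores be $L$-Lipschitz, and let the $L^2$ score error be $\wt O(\eps)$. Then the samplers of~\cite{ode} reach total variation error $\eps$ in $\wt O(L^2d/\eps^2)$ steps with the overdamped corrector, and in $\wt O(L^{3/2}\sqrt d/\eps)$ steps with the underdamped corrector.
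\end{thm}

The corresponding counts in~\cite{ode} are $\wt O(L^3d/\eps^2)$ and $\wt O(L^2\sqrt d/\eps)$, for score error $\wt O(\eps/\sqrt L)$.

\subsection{Related works}

The algorithms, the division into rounds of length $1/L$, and the evaluation of score errors along a stationary Langevin path all come from~\cite{ode}. We know of no other proof of its main theorems. The randomized midpoint sampler of~\cite{gcc} reuses its corrector bounds. Better rates are now known for other samplers~\cite{gcc,sublinear,highacc}, and we make no claim to compete with them.

Forcing two diffusions to meet and paying for it with Girsanov's theorem is an idea of Arnaudon, Thalmaier and Wang~\cite{atw}. Guillin and Wang~\cite[\S\S2--3]{gw} use deterministic polynomial shifts for kinetic equations; this is the mechanism behind the theorem quoted in~\cite{ode}. Altschuler and Chewi~\cite[\S4.5]{ac} use a shift to compare a Langevin diffusion with its discretization started elsewhere, and call the result cross-regularity; see also~\cite{acz,sublinear}. Lemma~\ref{lem:corr} is an estimate of this kind. We apply it to a whole corrector run and put the exact process in the first argument of the divergence, so that only stationary expectations occur.

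The closest work on the remaining steps is that of Jain and Zhang~\cite{jz}, extended in~\cite{jy}. They analyze a different sampler, which follows each ODE step with forward noising, and obtain $\wt O(d/\eps)$ steps without smoothness. They sum errors with the KL chain rule, as we do. They also bound the derivative of the score along the flow through time derivatives of moments of the score and its Jacobian, after expanding it into terms that are estimated separately. Lemma~\ref{lem:score} keeps this derivative in divergence form, and then one identity suffices. Telescoping arguments with one derivative fewer appear in~\cite{benton,cdg}. The identity itself is a relative of the classical formulas for the third derivative of entropy along a diffusion~\cite{ledoux,cg}.

\section{Preliminaries}

\subsection{Score-based generative modeling}

Let $q_\star$ be the data distribution on $\R^d$, let $\gamma^d$ be the standard Gaussian, and fix $T>0$. We index the Ornstein--Uhlenbeck marginals by reverse time: for $t\in[0,T]$,
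\begin{equation}\label{eq:ou}
q_t:=\law\bigl(e^{-(T-t)}X+\sigma_tZ\bigr),\qquad \sigma_t^2:=1-e^{-2(T-t)},\qquad (X,Z)\sim q_\star\otimes\gamma^d.
\end{equation}
Thus $q_T=q_\star$, and $q_0$ is nearly Gaussian. We write $g_t:=\nabla\ln q_t$ for the score and $s_t$ for its estimate. For $t<T$ the density is smooth and positive, and the Fokker--Planck equation takes the form
\begin{equation}\label{eq:continuity}
\partial_tq_t+\dv(q_tb_t)=0,\qquad b_t(x):=x+g_t(x).
\end{equation}

\subsection{Probability flow ODE (predictor steps)}

Equation~\eqref{eq:continuity} says that the flow of $b_t$ transports the laws $q_t$. Throughout, $(x_t)$ denotes the solution of
\[
\dot x_t=x_t+g_t(x_t),\qquad x_0\sim q_0,\qquad\text{so that } x_t\sim q_t .
\]
A predictor step of size $h$ is $\wh x_{t+h}=e^h\,\wh x_t+(e^h-1)\,s_t(\wh x_t)$. Equivalently, if $t_-$ is the last grid point not exceeding $t$, the predictor solves
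\begin{equation}\label{eq:pred}
\tfrac{\dd}{\dd t}\wh x_t=\wh x_t+s_{t_-}(\wh x_{t_-}).
\end{equation}

\subsection{Corrector steps}\label{sec:corrdef}

Let $q$ be a density with Lipschitz score $g$, and let $s$ be an estimate of $g$. A corrector runs for a time $\tau$ with step size $\hc\le\tau$. Put $u_-:=\lfloor u/\hc\rfloor\hc$ and let $B$ be a standard Brownian motion. The \emph{overdamped} corrector is
\begin{equation}\label{eq:over}
\dd\wh z_u=s(\wh z_{u_-})\,\dd u+\sqrt2\,\dd B_u,\qquad \tau\asymp 1/L .
\end{equation}
The \emph{underdamped} corrector, with friction $\beta\asymp\sqrt L$ and a fresh initial velocity drawn from $\gamma^d$, is
\begin{equation}\label{eq:under}
\dd\wh z_u=\wh v_u\,\dd u,\qquad
\dd\wh v_u=\bigl(s(\wh z_{u_-})-\beta\wh v_u\bigr)\,\dd u+\sqrt{2\beta}\,\dd B_u,\qquad \tau\asymp1/\sqrt L .
\end{equation}
In either case, $\wh P(y,\cdot)$ is the law of the position $\wh z_\tau$ when $\wh z_0=y$.

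Replacing $s(\wh z_{u_-})$ by the true score at the current position gives the exact Langevin diffusions $z$ and $(z,v)$. Their stationary laws are $q$ and $q\otimes\gamma^d$. The corresponding kernel $P$ on positions therefore satisfies $qP=q$.

\section{Results}

\subsection{Assumptions}

The hypotheses are those of~\cite{ode}.

\begin{asm}[second moment]\label{a:mom}
$\mathfrak m_2^2:=\E_{q_\star}\norm{\cdot}^2$ is finite. We set $M:=d\vee\mathfrak m_2^2$.
\end{asm}
\begin{asm}[Lipschitz score]\label{a:lip}
There is $L\ge1$ such that every $g_t$, $0\le t\le T$, is $L$-Lipschitz.
\end{asm}
\begin{asm}[Lipschitz estimate]\label{a:lips}
Every $s_t$ queried by the algorithm is $L$-Lipschitz.
\end{asm}
\begin{asm}[score error]\label{a:err}
Every $s_t$ queried by the algorithm satisfies $\E_{q_t}\norm{s_t-g_t}^2\le\esc^2$.
\end{asm}

\subsection{Algorithms}\label{sec:algs}

Fix $\delta>0$, times $0=t_0\le t_1\le\dots\le t_N=T-\delta$, and a predictor grid containing these times.
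\begin{enumerate}
\item Draw a point from $\gamma^d$.
\item For $n=1,\dots,N$: move the point by the predictor~\eqref{eq:pred} from time $t_{n-1}$ to time $t_n$, and then by the corrector with $s=s_{t_n}$.
\item Return the point. Its law is denoted by $\wh q$.
\end{enumerate}
With the corrector~\eqref{eq:over} this is \DPOM{}, and with~\eqref{eq:under} it is \DPUM{}. To treat them together, set
\[
k:=1\ \text{ for \DPOM{}},\qquad k:=2\ \text{ for \DPUM{}}.
\]

In the schedule of~\cite{ode}, $T=N_0/L+\hp$ for an integer $N_0\ge1$, and $\hp$ divides $1/L$. There are $N_0$ rounds of length $1/L$ with predictor step $\hp$, and a last round with steps $\hp/2,\hp/4,\dots,\delta$. Our error bounds use only the following properties of this schedule:
\begin{equation}\label{eq:schedule}
t_n-t_{n-1}\le1/L,\qquad N\le2LT,\qquad\text{every predictor step is at most }\hp .
\end{equation}

\subsection{Convergence guarantees}

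The first statement combines Theorems~2 and~3 of~\cite{ode}.

\begin{thm}[\DPOM{} and \DPUM{}]\label{thm:tv}
Under Assumptions~\ref{a:mom}--\ref{a:err}, with the schedule of~\cite{ode} and $\delta\asymp\eps^2/(L^2M)$,
\begin{equation}\label{eq:tv}
\TV(\wh q,q_\star)\lesssim\sqrt M\,e^{-T}+L^2Td^{1/2}\hp+L^{3/2}Td^{1/2}\hc^{k/2}+L^{1/2}T\esc+\eps .
\end{equation}
Take $T=\Theta(\log(M/\eps^2))$, $\hp=\wt\Theta(\eps/(L^2\sqrt d))$ and $\hc^k=\wt\Theta(\eps^2/(L^3d))$, and suppose $\esc\le\wt O(\eps/\sqrt L)$. Then error $\eps$ is reached in $\wt\Theta(L^3d/\eps^2)$ steps by \DPOM{} and in $\wt\Theta(L^2\sqrt d/\eps)$ steps by \DPUM{}.
\end{thm}

We obtain it from a stronger statement.

\begin{thm}[KL guarantee]\label{thm:kl}
Under Assumptions~\ref{a:mom}--\ref{a:err}, for $T\ge1$ and any schedule satisfying~\eqref{eq:schedule},
\begin{equation}\label{eq:kl}
\KL(q_{T-\delta}\mmid\wh q)\lesssim Me^{-2T}+T\,\bigl(L^3d\,\hp^2+L^2d\,\hc^k+\esc^2\bigr).
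\end{equation}
With the schedule, $\delta$ and $T$ of Theorem~\ref{thm:tv}, take $\hp=\wt\Theta(\eps/(L^{3/2}\sqrt d))$ and $\hc^k=\wt\Theta(\eps^2/(L^2d))$, and suppose $\esc\le\wt O(\eps)$. Then $\TV(\wh q,q_\star)\le\eps$ after $\wt O(L^2d/\eps^2)$ steps of \DPOM{} or $\wt O(L^{3/2}\sqrt d/\eps)$ steps of \DPUM{}.
\end{thm}

\section{Proof overview}

An exact round (exact flow, then exact Langevin diffusion) maps $q_{t_{n-1}}$ to $q_{t_n}$. By the chain rule for KL, it is enough to compare an exact round with a round of the algorithm when both start from the same point $x_{t_{n-1}}\sim q_{t_{n-1}}$.

\paragraph{Shifting the corrector path.}
Suppose the predictor misses the exact point $x_{t_n}$ by a vector $\Delta$. Let $z$ be the exact Langevin path from $x_{t_n}$, and consider
\[
\wt z_u=z_u+(1-u^2/\tau^2)\,\Delta .
\]
This path starts where the algorithm's corrector starts and ends where the exact corrector ends. The parabola is flat at $u=0$, so the initial velocity is unchanged. The final velocity does change, but it is discarded. We read $\wt z$ as a run of the \emph{algorithm's} corrector driven by a Brownian motion with drift. The energy of this drift is of order $L\norm\Delta^2+Ld\,\hc^k+\esc^2/L$, and it bounds the cost of the entire round. The exact diffusion started from the wrong point never appears, which is why no regularization or stability estimate for it is needed.

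\paragraph{Score perturbation on average.}
The sum of the $\E\norm\Delta^2$ over all rounds is controlled by the score error and the time integral of $\E\norm{a}^2$, where $a$ is the derivative of the score along the flow. A bound at each fixed time, as proved in~\cite{ode}, is more than we need. Let $A=\nabla b$. Differentiating the continuity equation once gives $a=-q^{-1}\dv(qA)$. Differentiating it again shows that $A$ changes along the flow at rate $\nabla a$, up to a bounded term. These two operations are adjoint in $L^2(q)$, so $\E\norm a^2$ equals $\frac12\frac{\dd}{\dd t}\E\norm A_{\mathrm F}^2$ up to $O(L^3d)$. After integration in time, only Hessians of $\ln q$ remain, and these are bounded by assumption.

\section{Conclusion}

The guarantees for \DPOM{} and \DPUM{} follow from an identity for the flow and a shift of the corrector path. The proof also shows that the geometrically decreasing steps at the end of the schedule are unnecessary, since any grid of mesh $\hp$ obeys~\eqref{eq:kl}. It leaves two questions.
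\begin{itemize}
\item Is the factor $L^{3/2}$ in the step count of \DPUM{} optimal?
\item Do higher derivatives of the score along the flow satisfy identities that give equally short analyses of higher-order predictors?
\end{itemize}

\appendix

\section{Notation and overview}\label{app:notation}

Assumptions~\ref{a:mom}--\ref{a:err} and~\eqref{eq:schedule} hold from now on. We take $T\ge1$ and $\eps\le1$, since otherwise~\eqref{eq:tv} is trivial. Implicit constants depend only on those in the choices of $\tau$, $\beta$ and $\delta$. Put
\[
H_t:=\nabla^2\ln q_t,\qquad A_t:=\nabla b_t=I+H_t,\qquad\text{so that}\quad \norm{H_t}_{\mathrm{op}}\le L,\quad\norm{A_t}_{\mathrm{op}}\le2L .
\]
Appendices~\ref{app:score} and~\ref{app:pred} treat the predictor, Appendix~\ref{app:corr} treats the corrector, and Appendix~\ref{app:end} combines them.

\paragraph{Standard tools.}
We use Pinsker's inequality, data processing and joint convexity of KL, and the following two facts. The \emph{chain rule} gives, for probability measures $\mu,\nu$ and Markov kernels $K,\wh K$,
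\begin{equation}\label{eq:chain}
\KL(\mu K\mmid\nu\wh K)\le\KL(\mu\mmid\nu)+\E_{x\sim\mu}\KL\bigl(K(x,\cdot)\mmid\wh K(x,\cdot)\bigr).
\end{equation}
\emph{Girsanov's theorem} gives, for a Brownian motion $B$ on $[0,\tau]$ and a progressively measurable $\theta$ with almost surely square-integrable paths,
\begin{equation}\label{eq:girsanov}
\KL\Bigl(\law\Bigl(B+\int_0^\cdot\theta_u\,\dd u\Bigr)\Bigm\Vert\law(B)\Bigr)\le\frac12\,\E\int_0^\tau\norm{\theta_u}^2\,\dd u .
\end{equation}
This form needs no Novikov condition; see~\cite{lehec}.\footnote{If $\int\norm\theta^2$ is bounded, the shifted process is a Brownian motion under $\mathbb Q=\exp(-\int\langle\theta,\dd B\rangle-\frac12\int\norm\theta^2)\,\mathbb P$. The left side of~\eqref{eq:girsanov} is then at most $\KL(\mathbb P\mmid\mathbb Q)$, which equals the right side. In general, set $\theta$ to zero once $\int\norm\theta^2$ reaches $m$, let $m\to\infty$, and use lower semicontinuity of KL.}

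\paragraph{Integrability.}
Let $Y\sim q_t$ be the variable in~\eqref{eq:ou}, with $t<T$. Differentiating the Gaussian kernel gives $(\partial^\alpha q_t/q_t)(Y)=\sigma_t^{-|\alpha|}\,\E[R_\alpha(Z)\mid Y]$ for each multi-index $\alpha$, where $R_\alpha$ is a polynomial. By Jensen's inequality, each moment of such a ratio is bounded uniformly for $t$ away from $T$. The same then holds for every polynomial $f$ in $g_t$ and its spatial derivatives, because $f$ is a polynomial in these ratios. In particular $q_tf$ and $\partial_j(q_tf)$ are integrable, so $\int\partial_j(q_tf)=0$. This justifies the integrations by parts and the use of Fubini's theorem below. A first example is
\begin{equation}\label{eq:fisher}
\E_{q_t}\norm{g_t}^2=-\E_{q_t}\tr H_t\le Ld .
\end{equation}

\section{Score perturbation}\label{app:score}

\begin{lem}[Score perturbation]\label{lem:score}
$\displaystyle\int_0^{T-\delta}\E\bigl\lVert\tfrac{\dd}{\dd t}g_t(x_t)\bigr\rVert^2\,\dd t\le6L^3dT$.
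\end{lem}

\begin{proof}
Drop the index $t$. Let $D:=\partial_t+b\cdot\nabla$ be the derivative along the flow and put $a:=Dg$, so that $\frac{\dd}{\dd t}g_t(x_t)=a_t(x_t)$. For a smooth function $f$, the product rule gives
\begin{equation}\label{eq:commute}
D\nabla f=\nabla Df-A\nabla f .
\end{equation}
Equation~\eqref{eq:continuity} reads $D\ln q=-\tr A$. Taking $f=\ln q$ in~\eqref{eq:commute} gives $a=-\nabla\tr A-Ag$. Since $\partial_i\tr A=\sum_j\partial_jA_{ij}$, this says
\begin{equation}\label{eq:div}
q\,a_i=-\sum_j\partial_j(qA_{ij}).
\end{equation}
Taking $f$ to be each coordinate of $g$ in~\eqref{eq:commute} gives $DA=\nabla a-AH$, and hence
\begin{equation}\label{eq:energy}
\langle A,\nabla a\rangle_{\mathrm F}=\tfrac12\,D\norm A_{\mathrm F}^2+\tr(A^2H).
\end{equation}
By~\eqref{eq:div} and an integration by parts, $\E_q\langle A,\nabla a\rangle_{\mathrm F}=\E_q\norm a^2$. Now evaluate~\eqref{eq:energy} at $x_t\sim q_t$, integrate in time and take expectations:
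\[
\int_0^{T-\delta}\E_{q_t}\norm{a_t}^2\,\dd t
=\Bigl[\tfrac12\,\E_{q_t}\norm{A_t}_{\mathrm F}^2\Bigr]_{t=0}^{t=T-\delta}+\int_0^{T-\delta}\E_{q_t}\tr(A_t^2H_t)\,\dd t
\le2L^2d+4L^3dT .
\]
The claim follows because $LT\ge1$.
\end{proof}

\section{Predictor step}\label{app:pred}

Let $\Phi_n$ and $\wh\Phi_n$ be the maps from time $t_{n-1}$ to time $t_n$ given by the exact flow and by the predictor. The predictor's error in round $n$, when started on the exact trajectory, is $\Delta_n:=\wh\Phi_n(x_{t_{n-1}})-x_{t_n}$.

\begin{lem}[Predictor]\label{lem:pred}
$\displaystyle L\sum_{n=1}^N\E\norm{\Delta_n}^2\lesssim T\,(L^3d\,\hp^2+\esc^2)$.
\end{lem}

\begin{proof}
Put $r_t:=\norm{g_t(x_t)-s_{t_-}(x_{t_-})}$. In round $n$, let $\wh x$ solve~\eqref{eq:pred} from $x_{t_{n-1}}$, and let $\xi_t:=\wh x_t-x_t$. Assumption~\ref{a:lips} gives $\norm{\dot\xi_t}\le\norm{\xi_t}+L\norm{\xi_{t_-}}+r_t$. Since $t_n-t_{n-1}\le1/L$, Gr\"onwall's inequality for the running maximum of $\norm\xi$, followed by Cauchy--Schwarz, yields
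\[
L\norm{\Delta_n}^2\le L\,\Bigl(e^2\int_{t_{n-1}}^{t_n}r_t\,\dd t\Bigr)^2\le e^4\int_{t_{n-1}}^{t_n}r_t^2\,\dd t .
\]
If $t$ lies in the grid interval $J$, then adding and subtracting $g_{t_-}(x_{t_-})$ gives
\[
\E r_t^2\le2\hp\int_J\E\bigl\lVert\tfrac{\dd}{\dd u}g_u(x_u)\bigr\rVert^2\,\dd u+2\esc^2 .
\]
Integrating over $t\in J$, summing over $J$ and using Lemma~\ref{lem:score}, we get $\int_0^{T-\delta}\E r_t^2\,\dd t\le12L^3dT\hp^2+2T\esc^2$.
\end{proof}

\section{Corrector step}\label{app:corr}

Fix a round $n$, write $(q,g,s)=(q_{t_n},g_{t_n},s_{t_n})$, and let $P,\wh P$ be the kernels of \S\ref{sec:corrdef} for either corrector.

\begin{lem}[Corrector]\label{lem:corr}
For any jointly distributed random vectors $y,\Delta$ with $y\sim q$,
\[
\E\,\KL\bigl(P(y,\cdot)\mmid\wh P(y+\Delta,\cdot)\bigr)\lesssim L\,\E\norm\Delta^2+Ld\,\hc^k+\esc^2/L .
\]
\end{lem}

\begin{proof}
In the overdamped case, ignore all mention of velocities. Take $v_0\sim\gamma^d$, $B$ and $(y,\Delta)$ independent, and let $(z,v)$ be the exact diffusion started at $(y,v_0)$ and driven by $B$. With $\phi(u):=1-u^2/\tau^2$, set
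\[
\wt z_u:=z_u+\phi(u)\,\Delta,\qquad\wt v_u:=v_u+\phi'(u)\,\Delta .
\]
Then $(\wt z_0,\wt v_0)=(y+\Delta,v_0)$ and $\wt z_\tau=z_\tau$. By substitution, $(\wt z,\wt v)$ solves the algorithm's equation,~\eqref{eq:over} or~\eqref{eq:under}, with $B$ replaced by $\wt B:=B+\lambda^{-1/2}\int_0^\cdot w_u\,\dd u$, where
\[
w_u:=g(z_u)-s(\wt z_{u_-})+c(u)\,\Delta,\qquad
(\lambda,c):=\begin{cases}(2,\ \phi')&\text{if }k=1,\\ (2\beta,\ \phi''+\beta\phi')&\text{if }k=2.\end{cases}
\]
In both cases the choices of $\tau$ and $\beta$ give $|c|\lesssim L$ on $[0,\tau]$ and $\tau/\lambda\asymp1/L$.

The algorithm's equation has additive noise and is linear on each step. Its final position is therefore a measurable function $F$ of the initial state and the driving path. The algorithm outputs $F(y+\Delta,v_0,B)$, and the exact diffusion outputs $z_\tau=\wt z_\tau=F(y+\Delta,v_0,\wt B)$. Apply data processing and~\eqref{eq:girsanov} conditionally on $(y,\Delta,v_0)$, average over $v_0$ by convexity of KL, and take expectations:
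\begin{equation}\label{eq:cost}
\E\,\KL\bigl(P(y,\cdot)\mmid\wh P(y+\Delta,\cdot)\bigr)\le\frac1{2\lambda}\int_0^\tau\E\norm{w_u}^2\,\dd u\lesssim\frac1L\,\sup_{u\le\tau}\E\norm{w_u}^2 .
\end{equation}

Since $g$ and $s$ are $L$-Lipschitz and $0\le\phi\le1$,
\[
\norm{w_u}\lesssim L\norm\Delta+L\norm{z_u-z_{u_-}}+\norm{(g-s)(z_{u_-})} .
\]
Unconditionally, the exact diffusion is stationary. The last term thus has second moment at most $\esc^2$. For $k=2$, the velocity is standard Gaussian at all times, so $\E\norm{z_u-z_{u_-}}^2\le d\,\hc^2$. For $k=1$, \eqref{eq:fisher} and $\hc\lesssim1/L$ give $\E\norm{z_u-z_{u_-}}^2\le2Ld\,\hc^2+4d\,\hc\lesssim d\,\hc$. Hence $\E\norm{w_u}^2\lesssim L^2\,\E\norm\Delta^2+L^2d\,\hc^k+\esc^2$, and~\eqref{eq:cost} concludes the proof.
\end{proof}

\section{End-to-end analysis}\label{app:end}

\begin{lem}[Initialization and early stopping]\label{lem:ends}
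$\KL(q_0\mmid\gamma^d)\le Me^{-2T}$ and $\TV(q_{T-\delta},q_\star)\le2LM\delta$.
\end{lem}

\begin{proof}
Let $\eta:=e^{-2T}\le\frac12$. Condition on $X$ in~\eqref{eq:ou}. Convexity and the formula for the KL divergence between Gaussians give
\[
\KL(q_0\mmid\gamma^d)\le\tfrac12\,\eta\,\mathfrak m_2^2+\tfrac d2\,\bigl(-\eta-\ln(1-\eta)\bigr)\le M\eta .
\]
Next, \eqref{eq:ou} gives $\E_{q_t}\norm x^2\le M$. By~\eqref{eq:continuity} and~\eqref{eq:fisher}, for $t<T$,
\[
\int|\partial_tq_t|=\E_{q_t}\bigl|\tr A_t+\norm{g_t}^2+\langle x,g_t\rangle\bigr|\le2Ld+Ld+\sqrt{MLd}\le4LM .
\]
So $\TV(q_{T-\delta},q_t)\le2LM\delta$ for $T-\delta\le t<T$. As $t\uparrow T$, $q_t\to q_\star$ weakly, and $\TV$ is lower semicontinuous.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:tv} and~\ref{thm:kl}]
Let $P_n,\wh P_n$ be the corrector kernels of round $n$, and put
\[
K_n(x,\cdot):=P_n(\Phi_n(x),\cdot),\qquad\wh K_n(x,\cdot):=\wh P_n(\wh\Phi_n(x),\cdot).
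\]
Then $q_{t_{n-1}}K_n=q_{t_n}$ and $\wh q=\gamma^d\wh K_1\cdots\wh K_N$. Apply~\eqref{eq:chain} once per round, and then Lemma~\ref{lem:corr}:
\begin{align*}
\KL(q_{T-\delta}\mmid\wh q)
&\le\KL(q_0\mmid\gamma^d)+\sum_{n=1}^N\E\,\KL\bigl(P_n(x_{t_n},\cdot)\mmid\wh P_n(x_{t_n}+\Delta_n,\cdot)\bigr)\\
&\lesssim\KL(q_0\mmid\gamma^d)+L\sum_{n=1}^N\E\norm{\Delta_n}^2+N\,\bigl(Ld\,\hc^k+\esc^2/L\bigr).
\end{align*}
Lemmas~\ref{lem:pred} and~\ref{lem:ends} and $N\le2LT$ give~\eqref{eq:kl}. By Pinsker's inequality and Lemma~\ref{lem:ends},
\begin{equation}\label{eq:sharp}
\TV(\wh q,q_\star)\lesssim\sqrt M\,e^{-T}+\sqrt T\,\bigl(L^{3/2}d^{1/2}\hp+Ld^{1/2}\hc^{k/2}+\esc\bigr)+LM\delta .
\end{equation}
Here $LM\delta\asymp\eps^2/L\le\eps$. Multiplying the middle term by $\sqrt{LT}\ge1$ gives~\eqref{eq:tv}.

With suitable constants and logarithmic factors, the parameters of Theorem~\ref{thm:tv} and those of Theorem~\ref{thm:kl} both make the error in~\eqref{eq:sharp} at most $\eps$. Since $N\asymp LT$ and $\tau\asymp L^{-1/k}$, the number of steps in the schedule of~\cite{ode} is of order
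\[
\frac T{\hp}+\log\frac{\hp}\delta+\frac{L^{1-1/k}\,T}{\hc}.
\]
Substituting the step sizes gives the four stated counts.
\end{proof}

\end{document}
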